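\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,xspace}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\mout}{\mathit{out}}
\newcommand{\mrec}{\mathit{in}}
\newcommand{\ufg}{\textup{\textsc{uf}{\scriptsize 1}}$\cdot\Gamma$\xspace}
\newcommand{\ufro}{\textup{\textsc{uf}{\scriptsize 1}$\cdot$\textsc{ro}}\xspace}
\newcommand{\lmix}{\textup{\textsc{uf}{\scriptsize 1}$\cdot$\textsc{idl}$\cdot$\textsc{iro}}\xspace}
\newcommand{\ex}{\vspace{2pt}\textit{Example:}\ }

\title{A Decidability Dichotomy for Mixed Linear and O-minimal Extensions of
the Real Order with Uninterpreted Unary Predicates}
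\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
First-order logic with uninterpreted unary predicates is decidable over the
real order. Boigelot, Fontaine and Vergain showed that it stays decidable with
difference constraints on the integers, but not on the reals, and asked which
arithmetic extensions preserve decidability. We answer this question for every
extension of the order by finitely many relations of mixed integer-real linear
arithmetic. We also answer it for every extension by finitely many relations of
an o-minimal expansion of the real field, such as polynomial or exponential
constraints. Such a fragment is decidable exactly when an arithmetic map with
fibres of bounded size folds its relations onto unary, order and integer
difference constraints. Otherwise, one predicate suffices to encode the halting
problem, and no complete refutation procedure exists. For finitely many
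semialgebraic relations with rational coefficients, we obtain a trichotomy:
satisfiability is decidable, $\Sigma^0_1$-complete or $\Sigma^1_1$-hard. All
three cases occur in linear real arithmetic.
\end{abstract}

\section{Introduction}

The formulas handed to satisfiability modulo theories (SMT) solvers often
combine quantifiers, arithmetic and uninterpreted symbols. Little of this
combination is decidable. Even if the only uninterpreted symbols are unary
predicates, Presburger arithmetic~\cite{Halpern} and linear real
arithmetic~\cite{HVW} are highly undecidable. The real order with unary
predicates, however, is decidable~\cite{BG}. The frontier thus lies between
order and addition.

Boigelot, Fontaine and Vergain~\cite{BFV} placed one fragment on each side of
it. Difference constraints on integer variables can be added to the real order,
whereas difference constraints on real variables give undecidability with a
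single predicate. They asked which other arithmetic extensions are decidable,
and mentioned $x+y\bowtie 0$ as a constraint that their translation does not
directly handle.

On the natural numbers, doubling already makes the monadic theory of order
undecidable~\cite{Robinson}. Milchior~\cite{Milchior} proved that first-order
satisfiability over words becomes undecidable with any Presburger relation that
is not definable from order and congruences. This is the closest classification
that we know of. On the reals, there are more ways of being decidable.
Difference constraints are harmless on a bounded interval, because unit
intervals can be stacked~\cite{ORW}. A reflection can be eliminated by laying
one half-line on the other, a device used in~\cite[Sect.~5.2]{AHRW}.

In this work, we show that such foldings of the line account for \emph{all}
decidable fragments. Let $\Gamma$ be a finite set of relations, of any arities,
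that is added to the real order. We prove the following results.
\begin{itemize}
\item If $\Gamma$ is definable in $(\R,<,+,\Z)$, then either it can be folded,
and the fragment reduces to the decidable one of~\cite{BFV}, or the halting
problem reduces to satisfiability with one predicate
(Theorems~\ref{thm:dec} and~\ref{thm:undec}). In the second case, no
instantiation strategy or other effective calculus is sound and refutationally
complete. When $\Gamma$ consists of atomic linear constraints, the decidable
fragments can be listed explicitly (Corollary~\ref{cor:atoms}).
\item The same dichotomy holds if $\Gamma$ is definable in an o-minimal
expansion of the real field, whether or not that expansion has a decidable
theory (Corollary~\ref{cor:real}).
\item If $\Gamma$ is semialgebraic with rational coefficients, then
satisfiability is decidable, $\Sigma^0_1$-complete or $\Sigma^1_1$-hard
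(Theorem~\ref{thm:tri}). The middle case occurs for a single piecewise linear
relation. There, the satisfiable formulas can be enumerated and the
unsatisfiable ones cannot, although predicates range over all sets of reals.
\end{itemize}

Several ingredients have precedents. Grids are the usual source of
undecidability in monadic logic~\cite{Seese}. Lemma~\ref{lem:binary} is a mixed
analogue of the fact that trivial o-minimal structures are binary~\cite{MRS},
and Lemma~\ref{lem:int} is a two-sided counterpart of Milchior's result.
Lemma~\ref{lem:forest} is in the spirit of Gaboriau's independent generators
for systems of isometries~\cite{Gaboriau}. For metric logics over dense time,
$\Sigma^1_1$-hardness is classical~\cite{AH}.

Section~\ref{sec:prelim} defines the fragments and their foldings.
Sections~\ref{sec:dec} and~\ref{sec:undec} establish the two halves of the
dichotomy, and Section~\ref{sec:tri} establishes the trichotomy.

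\section{Preliminaries}
\label{sec:prelim}

We write $\fl{x}$ and $\fr(x)$ for the integer and fractional parts of $x$, and
let $\bowtie$ range over $\{<,\le,=,\ge,>\}$. The \emph{sections} of a binary
relation $E$ are the sets $E(x)=\{y\mid E(x,y)\}$. A \emph{path} in a graph
never repeats a vertex. Reductions are many-one.

For a finite set $\Gamma$ of relations on $\R$, the fragment \ufg consists of
the first-order formulas with atoms $x\bowtie y$, $R(\bar x)$ for $R\in\Gamma$,
and $P(x)$ for uninterpreted predicates $P$. Variables range over $\R$ and
predicates over all subsets of $\R$. The fragment is \emph{decidable} if its
satisfiability problem is; the set $\Gamma$ is not part of the input. For
$\Gamma=\emptyset$ we obtain the decidable fragment \ufro~\cite{BG}. Adding the
atoms $x\in\Z$, and the atoms $x-y\bowtie c$ for integers $x,y,c$, gives \lmix,
which reduces to \ufro~\cite{BFV}.

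We use the \emph{composition theorem}~\cite{FV,Shelah} for ordered sums of
structures whose relations, other than the order, stay within the summands. For
a finite sum, a formula whose free variables are assigned to given summands is
effectively equivalent to a Boolean combination of formulas about single
summands. For any sum, replacing the summands by elementarily equivalent ones
preserves the first-order theory.

\subsection{Real and Mixed Relations}

Fix an o-minimal expansion $\OO$ of $(\R,<,+,\cdot)$, i.e., one in which every
definable subset of $\R$ is a finite union of points and intervals~\cite{vdD}.
Examples are the real field, whose definable relations are the semialgebraic
ones, and the real exponential field~\cite{Wilkie}. An \emph{$\OO$-relation} is
a relation definable in $\OO$ with parameters.

A relation on $\R$ is \emph{mixed} if it is a finite union of sets
\[ A+B=\{\bar n+\bar t\mid \bar n\in A,\ \bar t\in B\}, \]
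where $A\subseteq\Z^r$ is Presburger definable and $B\subseteq[0,1)^r$ is an
$\OO$-relation. This extends the decomposition of~\cite{BFL}. Functions are
identified with their graphs. Mixed relations are closed under Boolean
operations, products, permutations of coordinates and projections. They include
the order, addition, $\Z$ and all singletons. Hence they are closed under
first-order definitions, and include every relation definable in $(\R,<,+,\Z)$.

A point $x$ is \emph{ordinary} for a unary function if, on some neighbourhood
of $x$, the function is either constant, or continuous and strictly monotone.
On an interval of ordinary points, one of these alternatives holds throughout.

On each unit box, a mixed relation is a translate of one of finitely many
$\OO$-relations, and a mixed function is a bounded $\OO$-function. The
monotonicity and uniform finiteness theorems~\cite[Chap.~3]{vdD} therefore give
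two facts.
\begin{enumerate}[(F1),leftmargin=*]
\item The boundary of a mixed set $U\subseteq\R$ lies in $C+\Z$ for some finite
$C$. If $U$ is countable, then so does $U$ itself.
\item For a mixed relation $R$ and a mixed function $g$, the number of boundary
points of $R(\cdot,\bar b)$, and of non-ordinary points of $g(\cdot,\bar b)$,
in $[m,m+1)$ is bounded independently of $\bar b$ and $m$.
\end{enumerate}

\subsection{Foldings}

\begin{definition}
A \emph{folding} is a mixed function $\pi:\R\to\R$ whose fibres have bounded
size. A relation is \emph{$\pi$-simple} if it is a Boolean combination of
constraints
\[ x\in U,\qquad \pi(x)<\pi(y),\qquad \fl{\pi(x)}-\fl{\pi(y)}\le c, \]
with $U\subseteq\R$ mixed and $c\in\Z$. A set $\Gamma$ is \emph{foldable} if,
for some folding $\pi$, the order and all relations of $\Gamma$ are
$\pi$-simple.
\end{definition}

\ex The identity folds integer difference constraints. The map $\pi(x)=|x|$
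folds these constraints together with $x+y\bowtie 0$. Real difference
constraints restricted to $[0,k)$ are folded by the map that equals $\fr$ on
$[0,k)$ and the identity elsewhere.

\section{Decidability of Foldable Fragments}
\label{sec:dec}

\begin{theorem}
\label{thm:dec}
If a finite set $\Gamma$ of mixed relations is foldable, then \ufg reduces to
\lmix, and is therefore decidable.
\end{theorem}

The proof has two steps. The first generalizes the stacking of~\cite{ORW}, and
the second follows the treatment of $\Z$ in~\cite{BFV}.

\subsection{Moving Formulas to the Folded Line}
\label{sec:stack}

Let $\pi$ fold $\Gamma$, with fibres of size at most $K$. For $k\le K$, let
$U_k$ be the mixed set of all points that are the $k$-th smallest of their
fibre. A real $x\in U_k$ is determined by the pair $(k,\pi(x))$. Accordingly, a
predicate $P$ is determined by the $K$ sets $P_k=\pi(P\cap U_k)$, which are
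arbitrary subsets of the sets $\pi(U_k)$.

Given a sentence, we first replace each arithmetic atom by its $\pi$-simple
description. For a map $\kappa$ from variables to $\{1,\dots,K\}$, we then
define a translation that commutes with the Boolean connectives:
\begin{align*}
\tr{\exists x\,\varphi}_\kappa &= \textstyle\bigvee_{k\le K}\exists x\,
  \big(x\in\pi(U_k)\land\tr{\varphi}_{\kappa[x\mapsto k]}\big),\\
\tr{P(x)}_\kappa &= P_{\kappa(x)}(x),\\
\tr{x\in U}_\kappa &= x\in\pi(U\cap U_{\kappa(x)}),\\
\tr{\pi(x)<\pi(y)}_\kappa &= x<y,\\
\tr{\fl{\pi(x)}-\fl{\pi(y)}\le c}_\kappa &= \fl{x}-\fl{y}\le c.
\end{align*}
By induction, a formula holds at points $x\in U_{\kappa(x)}$ if and only if its
translation holds at their images under $\pi$. The translated sentence is thus
equisatisfiable with the original one. It can be written in \lmix, except that
it mentions mixed subsets of $\R$ from a fixed finite list.

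\subsection{Axiomatizing the Fixed Sets}

There are reals $0=c_0<\dots<c_s=1$ such that each set in this list is a finite
union of sets $A+\{c_i\}$ and $A+(c_i,c_{i+1})$. Here $A\subseteq\Z$ is a
Boolean combination of half-lines and residue classes.

To express $A$, we use a fresh integer variable that stands for $0$, and fresh
predicates for the residue classes relative to it. Difference constraints
axiomatize these predicates exactly. For $0<i<s$, we replace $c_i+\Z$ by a
fresh predicate $C_i$. We require the $C_i$ to avoid $\Z$ and to have exactly
one point each between any two consecutive integers, in the order of their
indices.

The intended interpretation satisfies these axioms. Conversely, given any model
of them, an integer shift followed by an increasing bijection of $\R$ fixing
$\Z$ gives the new symbols their intended values. Both maps preserve all
formulas of \lmix. This proves Theorem~\ref{thm:dec}.

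\section{Undecidability of the Other Fragments}
\label{sec:undec}

We now show that folding is the only way of being decidable.

\begin{theorem}
\label{thm:undec}
If a finite set $\Gamma$ of mixed relations is not foldable, then the halting
problem reduces to satisfiability for \ufg with a single predicate. In
particular, the unsatisfiable formulas are not recursively enumerable.
\end{theorem}

We first show that large finite grids yield such a reduction. We then construct
a folding from the absence of grids.

\subsection{Definitions}

In this section, a relation is \emph{definable} if it is defined by a formula
of \ufg whose predicates are interpreted by mixed sets. Definable relations are
mixed. Every real constant is definable, and so is every function
$x\mapsto\fl{x}+c$.

We say that $\Gamma$ \emph{has grids} if there are formulas $H(x,y)$ and
$V(x,y)$ of \ufg with the following property. For every $n$, there are an
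interpretation of their predicates by mixed sets, and distinct reals $a_{i,j}$
with $1\le i,j\le n$, among which $H$ holds exactly on the pairs
$(a_{i,j},a_{i,j+1})$ and $V$ exactly on the pairs $(a_{i,j},a_{i+1,j})$.

\subsection{Encoding Runs in Grids}

\begin{lemma}
\label{lem:halt}
If $\Gamma$ has grids, then the halting problem reduces to satisfiability for
\ufg with a single predicate.
\end{lemma}

\begin{proof}
From a Turing machine $\mathcal M$ one can compute a finite set of tiles, with
constraints on adjacent tiles and on the four sides, such that $\mathcal M$
halts if and only if some finite rectangle can be tiled~\cite{GR}. We use a
predicate $G$ and one predicate per tile. Let $\theta$ be a sentence stating
the following.
\begin{enumerate}[(a)]
\item $G$ is bounded and has no accumulation point, i.e., $G$ is finite.
\item On $G$, the formulas $H$ and $V$ define injective partial functions $h$
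and $v$. Call a point \emph{left} or \emph{right} if it has no preimage,
respectively no image, under $h$. Define \emph{bottom} and \emph{top} likewise
from $v$.
\item Some point $o\in G$ is left and bottom. The points $x$ and $h(x)$ agree
on being bottom and on being top. The points $x$ and $v(x)$ agree on being left
and on being right. If $x$ is neither right nor top, then $h(v(x))=v(h(x))$.
\item Each point of $G$ carries one tile, and the tiling constraints hold.
\end{enumerate}
In any model, the iterations of $h$ and of $v$ from $o$ terminate, by (a) and
(b). By (c) and induction on $i$, the map $(i,j)\mapsto v^i(h^j(o))$ is defined
on a rectangle and respects adjacency and sides. So this rectangle can be
tiled, and $\mathcal M$ halts. Conversely, if $\mathcal M$ halts, then taking
for $G$ a rectangle inside a large grid gives a model of $\theta$ in which all
predicates $Q_1,\dots,Q_k$ are mixed sets.

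We encode such a model in one set $P$. By (F1), the boundaries of the $Q_i$ lie
in $T=C+\Z$ for some finite nonempty $C$. For $t\in T$, let
$\ell(t)\in\{1,\dots,4^k\}$ record which $Q_i$ contain $t$, and which contain
the open interval from $t$ to the next point of $T$. Take $2\varepsilon$
smaller than all distances in $T$. Let $P$ consist, for each $t\in T$, of
$[t,t+\varepsilon]$ and of $\ell(t)$ points of
$(t+\varepsilon,t+2\varepsilon)$. Then $T$ is the set of left endpoints of the
nondegenerate components of $P$, and $\ell(t)$ counts the isolated points of
$P$ between $t$ and the next point of $T$. Hence each $Q_i$ is defined from $<$
and $P$ by a formula that depends only on $i$ and $k$. Substitute these
formulas into $\theta$. The result has a model if $\mathcal M$ halts, and each
of its models yields a model of $\theta$. \qed
\end{proof}

\subsection{Finding Grids}

An \emph{$n$-ladder} for a binary relation $E$ is an array
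$(a_{i,j})_{1\le i,j\le n}$ such that $E(a_{i,j},a_{i+1,j})$ holds for $i<n$,
each row is strictly monotone in $j$, and the rows have pairwise disjoint
convex hulls.

\begin{lemma}
\label{lem:ladder}
If a definable relation $E$ has sections of bounded size and $n$-ladders for
all $n$, then $\Gamma$ has grids.
\end{lemma}

\begin{proof}
Mark the points of the ladder with a predicate. A fixed number of further
finite predicates record, for each $a_{i,j}$, the direction of its row, whether
$j=n$, whether $i=n$, and the rank of $a_{i+1,j}$ in $E(a_{i,j})$. Then $H$
leads to the next marked point in the recorded direction, and $V$ to the
element of the recorded rank. \qed
\end{proof}

\begin{lemma}
\label{lem:stretch}
If $h$ is a definable function, $s>1$, and $h(x)-sx$ is bounded on a half-line,
then $\Gamma$ has grids.
\end{lemma}

\begin{proof}
By symmetry, assume that the half-line is unbounded above. Given $n$, there is
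$c$ such that $|h^i(x)-s^ix|\le c$ for all $i\le n$ and all large $x$. For
$d>2c$ and $N$ large enough, the points $h^i(N+jd)$ form an $n$-ladder for $h$.
\qed
\end{proof}

For a definable function $g:\R\times\R^r\to\R$, let $E_g(x,y)$ state that, for
some $\bar b$, the function $g(\cdot,\bar b)$ is continuous and strictly
monotone near $x$, and $g(x,\bar b)=y$. We call $\bar b$ a \emph{witness}. The
relation $E_g$ is definable.

\begin{lemma}
\label{lem:orbits}
If $\Gamma$ has no grids, then for every definable $g$, the connected
components of the graph $E_g\cup E_g^{-1}$ have bounded size.
\end{lemma}

\begin{proof}
We first bound the sections of $E_g$. Suppose that, for every $n$, some section
$E_g(x_1)$ contains a set $Y$ of size $n$. Let $Q$ be a finite set containing
the coordinates of a witness for each $y\in Y$, and let $\bar b(y)$ be the
lexicographically least witness in $Q^r$. Choose $X=\{x_1<\dots<x_n\}$ so close
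to $x_1$ that $(y,x)\mapsto g(x,\bar b(y))$ is injective on $Y\times X$. This
map is defined from $X$, $Y$ and $Q$ by a formula independent of $n$. It
carries the successor relations of $X$ and $Y$ to the relations of a grid, a
contradiction.

Let $g'(y,\bar b,u,v)$ be the unique $x\in(u,v)$ with $g(x,\bar b)=y$, or $0$
if there is no such unique $x$. Then $E_g^{-1}\subseteq E_{g'}$, so the graph
$E=E_g\cup E_g^{-1}$ has bounded degree. If its components had unbounded size,
it would contain a path $z_1,\dots,z_n$ for every $n$. Each edge extends to a
homeomorphism, contained in $E$, between neighbourhoods of $z_i$ and $z_{i+1}$.
Transporting $n$ points close to $z_1$ along these homeomorphisms gives an
$n$-ladder, which contradicts Lemma~\ref{lem:ladder}. \qed
\end{proof}

Until the end of Section~\ref{sec:fold}, we assume that $\Gamma$ has no grids.
By Lemma~\ref{lem:halt}, it suffices to show that $\Gamma$ is foldable.

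\subsection{Reducing to Two Variables}

\begin{lemma}
\label{lem:binary}
Every definable relation $R(\bar x)$ is a Boolean combination of constraints
$x_j\bowtie f(x_i)$, with $f:\R\to\R$ definable, and of definable relations
applied to the integer parts $\fl{x_i}$.
\end{lemma}

\begin{proof}
We start with a claim on a definable function $g:\R^k\times\Z^l\to\R$. There
are finitely many definable unary functions $f$, and a finite set $C$, such
that each value $g(\bar x,\bar n)$ equals some $f(x_i)$ or lies in $C+\Z$.

For $k=0$, the range of $g$ is countable and (F1) applies. For $k>0$, write
$g(x_1,\bar b)$. By (F2), the integer $m$ and the non-ordinary points of
$g(\cdot,\bar b)$ split $[m,m+1)$ into boundedly many points and open
intervals. The value of $g(\cdot,\bar b)$ at the $j$-th point is a definable
function of $(\bar b,m)$. So is its value on the $j$-th interval, if it is
constant there. We make such functions total with a default value. They have
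$k-1$ real arguments, so the induction hypothesis applies to them. Every other
value $g(x_1,\bar b)$ belongs to $E_g(x_1)$. This set has bounded size by
Lemma~\ref{lem:orbits}, and its $j$-th element is a definable function of
$x_1$. This proves the claim.

We prove the lemma for relations with $k$ real arguments and any number of
additional integer arguments, by induction on $k$. The case $k=0$ is trivial.
For $k>0$, write $R(y,\bar b)$ with $y$ real. By (F2), a fixed number of
definable functions $g_j(\bar b,m)$ list $m$, the boundary points of
$R(\cdot,\bar b)$ in $(m,m+1)$, and $m+1$, with the last value repeated as
needed. Then $R(y,\bar b)$ is a Boolean combination of constraints
$y\bowtie g_j(\bar b,\fl y)$ and of definable relations on $(\bar b,\fl y)$.
By the claim, $g_j(\bar b,\fl y)$ always equals one of finitely many terms
$f(x_i)$ or $\fl y+c$. Comparing $y$ with such a term is a constraint of the
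required form. Each equality between $g_j(\bar b,\fl y)$ and such a term is
again a definable relation on $(\bar b,\fl y)$. The induction hypothesis
applies to all these relations. \qed
\end{proof}

\subsection{Cutting the Line into Pieces}

Let $F$ be the finite set of functions that Lemma~\ref{lem:binary} provides for
$\Gamma$ and the order. View $F$ as one function $g$, with a parameter that
selects $f\in F$. Write $x\sim y$ if $x$ and $y$ are connected in
$E_g\cup E_g^{-1}$. By Lemma~\ref{lem:orbits}, the classes of $\sim$ have size
at most some $K$. Hence $\sim$ is definable, and so is
$\mu(x)=\min\{y\mid y\sim x\}$.

Let $S_0$ consist of the following points:
\begin{itemize}
\item the integers, and the non-ordinary points of $\mu$ and of each $f\in F$;
\item the values and one-sided limits of each $f\in F$ at its non-ordinary
points;
\item the values of each $f\in F$ at the points where it is locally constant.
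\end{itemize}
Let $S$ be the union of the classes that meet $S_0$. This set is definable and
countable, so it is closed and discrete by (F1). The components of
$\R\setminus S$ are called \emph{segments}. A \emph{piece} is a segment or a
point of $S$.

\begin{lemma}
\label{lem:pieces}
Each $f\in F$ maps $S$ into $S$. It maps each segment either to a point of $S$,
or homeomorphically onto a segment, with $f(x)\sim x$. The points equivalent to
the points of a given piece lie in at most $K$ pieces.
\end{lemma}

\begin{proof}
For every $x$, either $f(x)\in S_0$ or $f(x)\sim x$. Hence $f(S)\subseteq S$.
If $f$ is not constant on a segment $\sigma$, then it is continuous and
strictly monotone there, and $f(\sigma)$ is an open interval that avoids $S$.
Each endpoint of $f(\sigma)$ is a limit of $f$ at some $u\in S$. This limit is
$f(u)\in S$ if $u$ is ordinary, and lies in $S_0$ otherwise. So $f(\sigma)$ is
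a segment. It follows that if an edge joins two segments, then every point of
either has a neighbour in the other. The classes of all points of a segment
therefore meet the same pieces. \qed
\end{proof}

Number the pieces consecutively by $\Z$, and let $p(x)$ be the number of the
piece containing $x$, with $p(0)=0$. Being mixed, $S$ is ultimately periodic in
both directions. So on each of two half-lines, $p(x+m)=p(x)+d$ for some
positive integers $m$ and $d$. In particular, $p$ is mixed.

Call $Q\subseteq\Z^r$ \emph{induced} if $Q(p(x_1),\dots,p(x_r))$ is definable.
Induced relations are mixed, hence Presburger definable. They are closed under
first-order definitions, and include the order and all Presburger subsets of
$\Z$.

\subsection{Folding the Pieces}

\begin{lemma}
\label{lem:int}
There are integers $\alpha,\beta>0$ with the following property. Put
$\lambda(n)=\alpha n$ for $n\ge0$, and $\lambda(n)=-\beta n$ for $n<0$. Then
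every induced relation is a Boolean combination of one-variable Presburger
conditions and of constraints $\lambda(n)-\lambda(n')\le c$.
\end{lemma}

\begin{proof}
Call such combinations \emph{regular}, and call $\N$ and $\Z\setminus\N$ the
two \emph{sides}. Outside a finite set, a Presburger function on a side is
affine on each residue class of some modulus. We first observe that
\begin{equation}
\label{eq:slow}
|h(n)|-|n| \text{ is bounded above, for every induced $h$ from a side to itself.}
\end{equation}
Otherwise, $h$ has a slope $s>1$ on some class. After rounding its argument to
this class, we may assume that $h(n)-sn$ is bounded. Let $t(n)$ be the midpoint
of the $n$-th piece. The midpoints form a mixed set, so $x\mapsto t(h(p(x)))$
is definable. It stays at bounded distance from $sx$ on a half-line, which
contradicts Lemma~\ref{lem:stretch}. We now choose $\alpha$ and $\beta$.

\emph{Case A: some induced function $u$ from one side to the other is
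unbounded.} Then $u$ has a nonzero rational slope on a tail of some residue
class. Choose $\alpha,\beta$ so that $\lambda(u(n))-\lambda(n)$ is constant on
this tail. For $n$ in the domain of $u$, let $\hat n$ be the least point of the
tail at minimal distance from $n$. Up to a constant,
$\lambda(n)-\lambda(n')$ equals
\[ \big(\lambda(n)-\lambda(\hat n)\big)+\big(\lambda(u(\hat n))-\lambda(n')\big). \]
If $n'$ is on the other side, each bracket compares two integers of the same
side, and the first takes finitely many values. So all constraints
$\lambda(n)-\lambda(n')\le c$ are induced. In this case, we call any two
integers \emph{comparable}.

\emph{Case B: there is no such function.} Put $\alpha=\beta=1$, and call two
integers \emph{comparable} if they lie on the same side.

In both cases, the restriction of $\lambda(n)-\lambda(n')\le c$ to comparable
pairs is induced. We show that an induced relation $Q$ is regular by induction
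on its arity. By a case distinction on regular conditions, we may fix the side
of each variable and the order of their $\lambda$-values. Write $Q(\bar n,y)$,
where $\lambda(y)$ is largest. Among the variables of $\bar n$ comparable to
$y$, let $z$ have the largest $\lambda$-value. If there is none, let $z$ be the
element of the side of $y$ closest to $0$.

Call $y$ a \emph{break} for $\bar n$ if $Q(\bar n,y)$ differs from
$Q(\bar n,y-m)$ or from $Q(\bar n,y+m)$. By quantifier elimination, we can fix
$m>0$ so that each $\bar n$ has finitely many breaks. For $n$ on the side of
$y$, consider all tuples $\bar n$ with the fixed sides whose entries comparable
to $y$ have $\lambda$-value at most $\lambda(n)$. Among their breaks on the
side of $y$, let $h(n)$ be the farthest from $0$, with $h(n)=n$ if there is
none. This is well defined. In Case A, there are finitely many such tuples. In
Case B, fix $n$ and bound the other entries in absolute value by $|n'|$, with
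$n'$ on the other side. The farthest break becomes an induced function of $n'$,
which is bounded by the assumption of Case B.

The function $h$ is induced. By~\eqref{eq:slow}, there is a constant $c$ such
that all breaks $y$ on the fixed side satisfy $\lambda(y)\le\lambda(z)+c$. Let
$e$ be $m\alpha$ or $m\beta$, according to this side, and take $c\ge e$. Put
$d=\lambda(y)-\lambda(z)\ge0$. As long as $d>c$, moving $y$ by $m$ towards $0$
preserves its side and the truth of $Q$, and decreases $d$ by $e$. The process
ends at some $y'$ with $d'=\lambda(y')-\lambda(z)\in[0,c]$. The value of $d'$
is determined by regular conditions on $y$ and $z$. For each such value, $y'$
is an induced partial function of $z$. So $Q(\bar n,y')$ is an induced relation
of smaller arity, and is regular. \qed
\end{proof}

\subsection{Folding the Line}
\label{sec:fold}

We claim that $\Gamma$ is folded by the mixed function
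\[ \pi(x)=\lambda(p(\mu(x)))+\fr(\mu(x)). \]
The map $\lambda$ is at most two-to-one, and $\fr$ is injective on each piece.
So the fibres of $\pi$ have size at most $2K$. On a segment, $\mu$ has only
ordinary points and has finite fibres, so it is continuous and strictly
monotone. Its image avoids $S$, and thus lies in one segment. Hence $\pi$ is
strictly monotone on every segment.

Next, $\delta(x)=\fl{\pi(x)}-\lambda(p(x))$ is bounded. Indeed, the relation
$W=\{(p(x),p(\mu(x)))\mid x\in\R\}$ is induced, hence regular. By
Lemma~\ref{lem:pieces}, both $W$ and $W^{-1}$ have finite sections. Suppose
that $(n,n')\in W$ and that $|\lambda(n)-\lambda(n')|$ is very large. Move the
entry with the larger $\lambda$-value away from $0$, by any multiple of a
suitable period. No condition in the regular description of $W$ changes, so we
obtain an infinite section, which is impossible.

The finitely many level sets of $\delta$ are mixed. Hence
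$\lambda(p(x))-\lambda(p(y))\le c$ is $\pi$-simple. By Lemma~\ref{lem:int}, so
is every definable relation that depends only on the pieces of its arguments.
Since $\Z\subseteq S$, this covers the relations on integer parts in
Lemma~\ref{lem:binary}.

It remains to treat $x\bowtie f(y)$ for $f\in F$. By Lemma~\ref{lem:pieces},
the piece of $f(y)$ depends only on the piece of $y$. So the comparison of
$p(x)$ with $p(f(y))$ is $\pi$-simple. It settles the constraint unless $x$ and
$f(y)$ lie in the same segment. In that case $f(y)\sim y$, so
$\pi(f(y))=\pi(y)$. The constraint is then equivalent to $\pi(x)\bowtie\pi(y)$
if $\pi$ increases near $x$, and to $\pi(y)\bowtie\pi(x)$ otherwise. The
direction of $\pi$ is a mixed condition on $x$. Thus $\Gamma$ is foldable,
which proves Theorem~\ref{thm:undec}.

\subsection{Applying the Dichotomy}

Nonlinear relations on the whole line need not be mixed, but they can be moved
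into a unit interval.

\begin{corollary}
\label{cor:real}
Let $\Gamma$ be a finite set of $\OO$-relations. Then \ufg is decidable if and
only if there is an $\OO$-function $\pi:\R\to\R$ with finite fibres such that
every relation of $\Gamma$ is a Boolean combination of constraints
$x\bowtie c$, with $c\in\R$, and $\pi(x)<\pi(y)$. Otherwise, the halting
problem reduces to satisfiability with a single predicate.
\end{corollary}

\begin{proof}
The increasing bijection $\tau(x)=\frac12+\frac{x}{2+2|x|}$ from $\R$ to
$(0,1)$ carries $\Gamma$ to a set of mixed relations. Let $\Gamma'$ be this set
together with the interval $(0,1)$. If $\pi$ exists, it is piecewise strictly
monotone. Then $\tau\pi\tau^{-1}$, extended by the identity, folds $\Gamma'$.
Conversely, a folding of $\Gamma'$ is a bounded $\OO$-function on $(0,1)$. The
constraints on its integer parts reduce there to unary ones, so composing it
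with $\tau$ gives a suitable $\pi$.

If $\Gamma'$ is foldable, we relativize formulas to $(0,1)$ and apply
Theorem~\ref{thm:dec}. Otherwise, consider a sentence produced by
Theorem~\ref{thm:undec} for $\Gamma'$. By the composition theorem, it is
effectively a disjunction of conjunctions, each of a sentence about $(0,1)$ and
of pure order sentences about $(-\infty,0]$ and $[1,\infty)$. We can decide
whether the order sentences are satisfiable. What remains is an equisatisfiable
sentence of \ufg with one predicate. \qed
\end{proof}

\ex The constraint $x^2+y^2<1$ gives a decidable fragment, with
$\pi(x)=|x^2-\frac12|$.

\vspace{3pt}
For the atomic constraints of linear arithmetic, the answer to the question
of~\cite{BFV} is that one reflection of the reals can be added, and essentially
nothing else.

\begin{corollary}
\label{cor:atoms}
Let $\Gamma$ consist of $\Z$ and of finitely many satisfiable constraints
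$a_1x_1+\dots+a_rx_r\bowtie c$, where the $a_i$ are nonzero integers, $c$ is
rational, and the variables are distinct and possibly guarded by $x_i\in\Z$.
Then \ufg is decidable if and only if, up to scaling,
\begin{enumerate}[(i),leftmargin=*]
\item every constraint has the form $x\bowtie c$ or $x\pm y\bowtie c$, and
\item for one common $c_0$, every constraint with two unguarded variables has
the form $x\bowtie y$ or $x+y\bowtie c_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (i) and (ii), and let $\pi(x)=|x-c_0/2|$. The order and the unguarded
constraints are $\pi$-simple. Consider a binary constraint in which $x$ is
guarded, and fix the positions of $x$ and $y$ relative to $c_0/2$. The
constraint becomes $\pi(x)\pm\pi(y)\bowtie c'$, and $\fr(\pi(x))$ is constant.
A difference is then expressed by integer parts and unary conditions. A sum is
expressed by unary conditions, since only finitely many integers $x$ satisfy
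$\pi(x)\le c'$.

If (ii) fails while (i) holds, then a nontrivial translation of $\R$ is
definable, directly or by composing two reflections. By
Lemma~\ref{lem:orbits}, $\Gamma$ has grids.

Suppose that a constraint violates (i). It defines a satisfiable equation
$\bar a\cdot\bar x=c'$ with the same guards. For an inequality with an
unguarded variable, take the boundary in that variable. For a fully guarded
one, compare its truth at $\bar x$ and at $\bar x+\bar u$, where
$\bar u\in\Z^r$ and $\bar a\cdot\bar u=\gcd(\bar a)$. Shifting by a rational
solution, we define $\bar a\cdot\bar n=0$ on $\Z^r$. If two coefficients differ
in absolute value, set all other variables to $0$. Otherwise $r\ge3$, and we
first identify two variables with equal coefficients. We obtain $an+a'n'=0$
with $|a|>|a'|>0$. Applying this relation twice defines $n\mapsto(a/a')^2n$ on
$a'^2\Z$. After rounding to this set, Lemma~\ref{lem:stretch} gives grids. \qed
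\end{proof}

\section{Semi-decidability of Semialgebraic Fragments}
\label{sec:tri}

The reduction of Section~\ref{sec:undec} uses only finite grids. We show here
that its lower bound is sometimes exact. For semialgebraic fragments, the only
alternative is a far greater complexity.

\begin{theorem}
\label{thm:tri}
Let $\Gamma$ be a finite set of semialgebraic relations with rational
coefficients. Then satisfiability for \ufg is decidable, $\Sigma^0_1$-complete
or $\Sigma^1_1$-hard. Each case occurs for some $\Gamma$ definable in
$(\R,<,+,1)$.
\end{theorem}

\subsection{Definitions}

We identify $\R$ with $(0,1)$ through $\tau$. In this section, \emph{definable}
means first-order definable in $((0,1),<,\Gamma)$ with algebraic parameters. A
\emph{link} is a homeomorphism between two open subintervals of $(0,1)$ that is
semialgebraic with algebraic coefficients. A finite set $\Phi$ of links
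\emph{generates} $\Gamma$ if each relation of $\Gamma$ has a first-order
definition from $<$, $\Phi$ and algebraic constants. A \emph{word} is a
composition of links of $\Phi$ and their inverses.

A \emph{germ} is a symbol $x^+$ with $0\le x<1$, or $x^-$ with $0<x\le1$. It is
\emph{located} at $x$. The interval $(a,b)$ \emph{contains} $x^+$ if
$a\le x<b$, and $x^-$ if $a<x\le b$. With the intervals as basic open sets, the
germs form a compact Hausdorff space (the double arrow space), in which every
interval is also closed. Links act continuously on germs.

The \emph{germ graph} of $\Phi$ is the undirected multigraph with an edge
$(f,\xi)$ between $\xi$ and $f(\xi)$, for each $f\in\Phi$ and each germ $\xi$
in $\dom f$. A \emph{discrete ray} is an infinite path $\xi_0,\xi_1,\dots$
whose germs are contained in pairwise disjoint open intervals $B_0,B_1,\dots$

\begin{proposition}
\label{prop:gap}
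Let $\Gamma$ be as in Theorem~\ref{thm:tri}. If it is generated by a finite set
of links without discrete rays, then satisfiability for \ufg is recursively
enumerable. Otherwise, it is $\Sigma^1_1$-hard.
\end{proposition}

With Corollary~\ref{cor:real}, this gives the trichotomy. The first case occurs
for $\Gamma=\emptyset$. The third occurs for $y=x+1$, a definable link with a
discrete ray, by Section~\ref{sec:infgrid}. For the second, take the relation
\[ (1<x<3\land y=2x)\ \lor\ (3<x<6\land 3y=x), \]
a map of the kind studied in~\cite{Bosh}. In the coordinate $\log_6x$, it is
the rotation of the circle by the irrational angle $\log_62$. Every infinite
path is dense in $(1,6)$, so there is no discrete ray. The components are
infinite, so Lemmas~\ref{lem:orbits} and~\ref{lem:halt} give
$\Sigma^0_1$-hardness.

The rest of this section proves Proposition~\ref{prop:gap}.

\subsection{Finding an Infinite Grid}
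\label{sec:infgrid}

Suppose that formulas $H$ and $V$, under some interpretation of their
predicates and parameters, give the grid relations on distinct points
$(a_{i,j})_{i,j\in\N}$, and that $a_{0,j}$ is monotone in $j$, say increasing.
Then satisfiability is $\Sigma^1_1$-hard. Indeed, it is $\Sigma^1_1$-hard to
tell whether $\N^2$ can be tiled so that a given tile occurs infinitely often
in the first row~\cite{Harel}. We state that $H$ and $V$ define commuting total
functions on a correctly tiled set $G$. We also state that some set
$B\subseteq G$ has a least element $o$, that $B\cap[o,x]$ is finite for each
$x\in B$, that $H$ is the successor function on $B$, and that the given tile
occurs cofinally in $B$. This formula is satisfiable exactly when the tiling
exists. Such a grid arises in two situations.

\paragraph{Some definable $g$ has an infinite section $E_g(x)$.}
Choose a strictly monotone sequence of points $y_i\in E_g(x)$, with witnesses
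$\bar b_i$. Passing to a subsequence, we may assume that each coordinate of
$\bar b_i$ is constant or strictly monotone in $i$. Let $Q_l$ be the set of
$l$-th coordinates. The product of the $Q_l$ is well ordered lexicographically,
using $<$ or $>$ in each coordinate. Replace $\bar b_i$ by the least witness
for $y_i$ in this product. It is now given from $y_i$ by a formula with
predicates $Q_l$.

Choose disjoint open intervals $B_i\ni y_i$, and points $t_0>t_1>\dots>x$, such
that $g(\cdot,\bar b_i)$ maps $[x,t_i]$ strictly monotonically into $B_i$. Put
$a_{i,j}=g(t_{i+j},\bar b_i)$. We use predicates for $\bigcup_iB_i$, for the
$y_i$ and for the $t_k$. From $a_{i,j}$ we recover $y_i$, and then $t_{i+j}$,
which is the least of the points $t_k$ with $g(t_k,\bar b_i)=a_{i,j}$. The
formula $H$ moves from $(y_i,t_k)$ to $(y_i,t_{k+1})$, and $V$ moves to
$(y_{i+1},t_{k+1})$.

\paragraph{Some finite set of definable links has a discrete ray.}
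Let $f_i$ be the link or inverse that leads from $\xi_i$ to $\xi_{i+1}$, and
let $w_i=f_{i-1}\circ\dots\circ f_0$. Choose points $t_k$ that approach $\xi_0$
strictly monotonically, and so fast that $w_i(t_k)$ is defined and lies in
$B_i$ whenever $i\le k$. Put $a_{i,j}=w_i(t_{i+j})$. Predicates mark these
points, and record $f_i$ and the direction of $w_i$. The formula $H$ leads to
the next marked point in the appropriate direction, and $V$ is given by
$a_{i+1,j}=f_i(a_{i,j+1})$.

\vspace{3pt}
Suppose that neither situation occurs. By uniform finiteness, every $E_g$ has
sections of bounded size. This is the only consequence of the absence of grids
that the proof of Lemma~\ref{lem:binary} uses. That proof, with the integer
arguments omitted, writes each relation of $\Gamma$ as a Boolean combination of
constraints $x\bowtie f(y)$, with $f$ definable and possibly constant. Cutting
these functions at their non-ordinary points, we obtain a finite set of
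definable links that generates $\Gamma$. It has no discrete ray. This proves
the second assertion of Proposition~\ref{prop:gap}.

From now on, $\Phi$ generates $\Gamma$ and has no discrete ray.

\subsection{Intercepting Long Paths}

\begin{lemma}
\label{lem:hol}
A word that fixes a germ is the identity on an interval containing this germ.
\end{lemma}

\begin{proof}
The word $w$ describes a closed walk $\xi_0,\dots,\xi_k=\xi_0$. By induction on
$k$, we can remove shorter closed subwalks, so assume that
$\xi_0,\dots,\xi_{k-1}$ are distinct. Take a small interval $I$ that contains
$\xi_0$ and ends at its location $x$. We may assume that the first $k$ images
of $I$ along the walk are disjoint, and that $w(t)-t$ has constant sign on $I$.
If this sign is not zero then, after reversing the walk if necessary, $w$ moves
every point of $I$ towards $x$. Repeating the walk forever from a point of $I$
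produces $k$ strictly monotone sequences in disjoint intervals. This gives a
discrete ray. \qed
\end{proof}

Consequently, the set of germs at which two given words are defined and agree
is both open and closed. So is the set of germs from which a given sequence of
links and inverses describes a path, or a cycle. For an interval
$J\subseteq\dom f$, the \emph{band} $(f,J)$ is the set of edges $(f,\xi)$ with
$\xi$ in $J$. A family of bands is \emph{dense} if, for each $f\in\Phi$, the
intervals of its bands $(f,J)$ have a dense union in $\dom f$.

\begin{lemma}
\label{lem:bands}
Every dense family of bands has a finite subfamily that contains an edge of
every sufficiently long path.
\end{lemma}

\begin{proof}
Suppose not. A walk is given by a germ and a sequence of links and inverses,
and these data range over a compact space. It is a closed condition that the
first $N$ steps form a path that avoids a given band. So some infinite path
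avoids all bands of the family. Let $L$ be the set of locations of the first
germs of such paths. It is closed by compactness, and nowhere dense because the
family is dense. These paths are entirely located in $L$, so $L$ is infinite.

A \emph{gap} is a component of $(0,1)\setminus L$. A \emph{border} is a germ
that is contained in a gap and located in $L$. The borders are contained in
pairwise disjoint intervals, namely halves of gaps. Since there is no discrete
ray, K\H{o}nig's lemma shows that the subgraph induced on the borders has
finite components. Call a border \emph{good} if no germ of its component is
located at an endpoint of the domain or range of a link. All but finitely many
borders are good.

Let $\xi_0$ be a good border. One of the two germs at its location starts an
infinite path located in $L$. Apply the same links to $\xi_0$. This is possible
while we stay in the component of $\xi_0$, since the next link is then defined
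on both sides of the current location. We obtain either the germs of the given
path or the opposite germs, so there is no repetition. Hence we find a path
$\xi_0,\dots,\xi_k$, located in $L$, in which all germs but $\xi_k$ are
borders. Every interval containing $\xi_k$ contains infinitely many points of
$L$, and hence infinitely many gaps.

We now build pairwise disjoint compact intervals $B_0,B_1,\dots$ that avoid
$L$. Each stage starts from a gap with a good border $\xi_0$. Take a path as
above, and a small interval $I_0$ that lies in this gap and contains $\xi_0$.
Let $I_1,\dots,I_k$ be its images along the path. The intervals built so far
are at positive distance from $L$. So we can make $I_0,\dots,I_{k-1}$ disjoint
from them, from $L$, and from each other. Choose a gap $G$ with a good border
and with closure $\overline G\subseteq I_k$. Append the preimages of
$\overline G$ in $I_0,\dots,I_{k-1}$ to the sequence, and start the next stage
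from $G$.

For every $n$, we have $B_{n+1}\subseteq f_n(B_n)$ for some link or inverse
$f_n$. By compactness, some infinite path has its $n$-th germ contained in the
interior of $B_n$ for all $n$. This is a discrete ray, a contradiction. \qed
\end{proof}

\subsection{Removing Cycles}

\begin{lemma}
\label{lem:forest}
The set $\Gamma$ is generated by finitely many restrictions of the links of
$\Phi$ whose germ graph has no cycle.
\end{lemma}

\begin{proof}
We delete finitely many bands without changing the connected components. If an
edge lies on a cycle, then by Lemma~\ref{lem:hol} the cycle persists for all
edges of a small band containing it. If this band is small enough, the other
edges of these cycles lie outside it. So the band, or any smaller one, can be
deleted.

Enumerate the bands $(f,J)$ with rational endpoints, and treat them in turn. If
some edge of $(f,J)$ lies on a cycle of the current graph, delete as above a
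band $(f,J')\subseteq(f,J)$ with rational endpoints. Otherwise, put $J'=J$. In
both cases, no edge of $(f,J')$ lies on a cycle from then on. The bands
$(f,J')$ form a dense family. By Lemma~\ref{lem:bands}, the cycles have bounded
length after finitely many steps, and we stop there.

Since the degree is bounded, all $2$-connected components are now finite. Order
the edges first by link and then by germ, and delete each edge that is the
largest of some cycle. This leaves a spanning tree of each $2$-connected
component. Only finitely many words are involved, so the deleted edges form an
open and closed set, i.e., a finite union of bands. Their endpoints are
definable in the real field, and hence algebraic.

The ends of every original edge $(f,\xi)$ are still connected. By
Lemma~\ref{lem:hol}, $f$ agrees near $\xi$ with a word in the remaining links.
By compactness, finitely many such words describe $f$ outside a finite set. The
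sets on which they agree with $f$ have algebraic endpoints. So the remaining
links generate $\Gamma$. \qed
\end{proof}

We replace $\Phi$ by these restrictions, to which Lemmas~\ref{lem:hol}
and~\ref{lem:bands} still apply. The \emph{point graph} has an edge $(f,x)$
between $x$ and $f(x)$, for each $f\in\Phi$ and $x\in\dom f$. Its components
are called \emph{orbits}. Its paths lift to paths of germs. It has no cycle,
since a cycle traversed twice would lift to a closed walk without backtracking.

Let $D\subseteq(0,1)$ be a finite set of algebraic numbers that contains the
constants needed to define $\Gamma$, and the endpoints, other than $0$ and $1$,
of the domains and ranges of the links. By adding finitely many paths, we
ensure that $D$ meets each orbit in a connected set. The sets $\Phi$ and $D$
depend only on $\Gamma$, so an algorithm may use them.

We also need further points whose orbits are known to be distinct. Fix a
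computable dense sequence $c_1,c_2,\dots$ of algebraically independent numbers
in $(0,1)$. By the Lindemann--Weierstrass theorem, suitable rational multiples
of $e^{\sqrt q}$, for distinct primes $q$, will do. The sign of a nonzero
integer polynomial in the $c_i$ can be computed by approximation. So the theory
of the real field with these constants is decidable~\cite{Tarski}. Points of
one orbit are algebraic over each other. Hence the orbit of $c_i$ contains no
other $c_j$, and no point of $D$.

A point is \emph{named} if it is the image, under a word, of some $c_i$ or of a
point of $D$. The endpoints in $(0,1)$ of the domain and range of every word
are named. A finite set $S\supseteq D$ is \emph{anchored} if each of its points
is joined, by a path inside $S$, to some $c_i$ or to a point of $D$. An
anchored set meets each orbit in a connected set. Every finite set of named
points lies in an anchored set.

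\subsection{Separating the Order from the Links}

A \emph{labelling problem} consists of a finite alphabet $A$, a sentence $\psi$
with order, named constants and predicates for the letters of $A$, and two maps
$\mout_f,\mrec_f$ from $A$ to a finite set of \emph{messages}, for each
$f\in\Phi$. A labelling $\chi:(0,1)\to A$ \emph{respects} the edge $(f,x)$ if
$\mout_f(\chi(x))=\mrec_f(\chi(f(x)))$. It is a \emph{solution} if it satisfies
$\psi$ and respects all edges.

\begin{lemma}
\label{lem:label}
From a sentence of \ufg one can compute a labelling problem that has a solution
if and only if the sentence is satisfiable.
\end{lemma}

\begin{proof}
Call \emph{order formula} a formula built from $<$, named constants, and the
predicates $P\circ w$, for words $w$. We show by induction that every formula
is effectively a Boolean combination of order formulas applied to terms $w(x)$,
with $x$ free. Such an application is false if one of its terms is undefined.
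Since $\Phi$ generates $\Gamma$, only the step for a quantifier $\exists y$
needs an argument.

Let $w_1,\dots,w_m$ be the words applied to $y$. We split $(0,1)$, at finitely
many named points, into open intervals $I$ with two properties. Each $w_l$ is
defined everywhere or nowhere on $I$. Any two that are defined either agree on
$I$ or have disjoint images of $I$. Such a partition exists by compactness.
Indeed, at $0$, at $1$ and at the endpoints of the domains, Lemma~\ref{lem:hol}
provides suitable one-sided intervals. Any other point has a suitable
neighbourhood, because in a forest two words that agree at a point agree near
it. The partition can be found by search.

If $y$ is a splitting point, we substitute named constants for the terms
$w_l(y)$. For $y\in I$, the distinct intervals $w_l(I)$ and the components of
the complement of their union partition $(0,1)$. Distinguish cases according to
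the part, if any, in which each term not involving $y$ lies. By the composition
theorem, the formula becomes a Boolean combination of order formulas about
single parts. Transport those about $w_l(I)$ to $I$ by $w_l^{-1}$. The order is
kept or reversed, a predicate $P\circ w$ becomes $P\circ w\circ w_l$, and a
term or constant $t$ becomes $w_l^{-1}(t)$. In particular, $w_l(y)$ becomes
$y$. The quantifier $\exists y\in I$ can now be absorbed into an order formula.

A sentence is thus equivalent to an order sentence $\psi$ in predicates
$P\circ w$, with $w$ of length at most some $\ell$. We guard each of them by
$\dom w$ and replace it by a fresh predicate $P_w$. The letters of $A$ are the
valuations of the $P_w$, for all words of length at most $\ell$. On each edge
$(f,x)$, and for each word $w$ shorter than $\ell$, we require
\[ P_{w\circ f}(x)\Leftrightarrow P_w(f(x)) \quad\text{and}\quad
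   P_w(x)\Leftrightarrow P_{w\circ f^{-1}}(f(x)). \]
These requirements amount to an equality of messages. By induction on $w$, they
force $P_w(x)\Leftrightarrow P_{\mathrm{id}}(w(x))$ on $\dom w$. Conversely,
they hold for the intended predicates. \qed
\end{proof}

\subsection{Certifying Satisfiability}

The idea is to cut the links along intervals on which the messages are densely
mixed. What remains has bounded components, and is decidable. We then show that
the cuts can always be repaired.

Fix a labelling problem. Consider finitely many pairs $(f,J)$, where $J$ is an
open interval with named endpoints and with closure in $\dom f$, and where the
intervals paired with one link are disjoint. An edge $(f,x)$ is \emph{free} if
$x\in J$ for one of these pairs, and \emph{rigid} otherwise. A \emph{cut}
consists of such pairs, a number $N$ and an anchored set $S$, such that:
\begin{itemize}
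\item no path consists of $N$ rigid edges;
\item $S$ contains the constants of $\psi$ and the endpoints of all $J$ and
$f(J)$;
\item no rigid edge joins $S$ to its complement.
\end{itemize}
Cuts can be effectively enumerated.

Call the components of $(0,1)\setminus S$ \emph{segments}. As in
Lemma~\ref{lem:pieces}, rigid edges map segments onto segments. The resulting
finite graph of segments has no cycle, since going around a cycle forever would
give an infinite rigid path in a forest. In each of its components, choose one
segment as a \emph{base}. The \emph{column} of a point $x$ of a base is its
component for the rigid edges. It has exactly one point in each segment
connected to this base. Outside $S$, a labelling $\chi$ therefore amounts to a
labelling $\hat\chi$ of the bases by tuples of letters.

A function is a \emph{shuffle} of a finite set on an open interval if it takes
only values from this set there, and each of them on a dense subset. We call
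$\chi$ a \emph{weak solution} for the cut if:
\begin{enumerate}[(W1),leftmargin=*]
\item $\chi$ satisfies $\psi$;
\item $\chi$ respects the rigid edges, and the edges between two points of $S$;
\item for each pair $(f,J)$, the functions $\mout_f\circ\chi$ on $J$ and
$\mrec_f\circ\chi$ on $f(J)$ are shuffles of one and the same set $M_{f,J}$.
\end{enumerate}
It is decidable whether a given cut has a weak solution. Indeed, (W2) only
restricts the labels of $S$ and the tuples that $\hat\chi$ may use. Conditions
(W1) and (W3) are order sentences with constants in $S$. Stacking the segments
on their bases, as in Section~\ref{sec:stack}, yields a sentence of \ufro. The
next lemma thus completes the proofs of Proposition~\ref{prop:gap} and
Theorem~\ref{thm:tri}.

\begin{lemma}
A labelling problem has a solution if and only if some cut has a weak solution.
\end{lemma}

\begin{proof}
A function with finitely many values is a shuffle on some subinterval of any
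given interval: take a subinterval on which its set of values is minimal.

Let $\chi$ be a solution. Consider the bands $(f,J)$ such that
$\mout_f\circ\chi$ is a shuffle on $J$, the endpoints of $J$ are among the
$c_i$, and its closure lies in $\dom f$. They form a dense family.
Lemma~\ref{lem:bands} gives a finite subfamily, which we make disjoint by
subdividing. Every long path of the point graph then uses either a free edge,
or one of the finitely many edges at the endpoints of these intervals. So rigid
paths have bounded length. Take an anchored set that contains the required
points, and close it under rigid edges. This gives a cut for which $\chi$ is a
weak solution.

Conversely, let $\chi$ be a weak solution. In each base $\sigma$, let
$O_\sigma$ be the union of the open intervals on which $\hat\chi$ is a shuffle.
This set is dense, and $\hat\chi$ is a shuffle on each of its components. The
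tuples of this shuffle are said to be \emph{available} at the points of the
component. Two operations preserve (W1)--(W3).
\begin{enumerate}[(a)]
\item We may compose $\hat\chi$ with an increasing bijection of a base onto
itself. This changes $\chi$ by an order automorphism that fixes $S$, and does
not change the set of tuples used.
\item On all components of the sets $O_\sigma$ at once, we may replace
$\hat\chi$ by other shuffles of the available tuples. Two shuffles of the same
set are elementarily equivalent, by a back-and-forth argument, so the
composition theorem applies.
\end{enumerate}

We first use (a) to move the points outside the $O_\sigma$ to distinct orbits.
Being in the same orbit is a meagre relation, since it is a countable union of
graphs of words. By Mycielski's theorem~\cite{Mycielski}, for any meagre
relation there is a set $Z$ that contains a Cantor set in every open interval
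and has no two distinct related points. By removing finitely many points, we
make $Z$ avoid the orbits of $S$. Split each base $\sigma$ at a bi-infinite
sequence of points of $O_\sigma$ that accumulates only at the two ends of
$\sigma$. In each resulting open interval, $\sigma\setminus O_\sigma$ is
compact and nowhere dense, so it lies in a Cantor set. Any two Cantor sets in
an open interval correspond under an increasing bijection of that interval. By
(a), we may therefore assume that $\sigma\setminus O_\sigma\subseteq Z$.

We now relabel, starting with some \emph{pinned} points. We pin $S$ and the
columns of the points of $\sigma\setminus O_\sigma$, with their present labels.
For each rational interval in $O_\sigma$ and each tuple available there, we pin
the column of a fresh point of $Z$ in this interval, with this tuple. In each
orbit that still has no pinned point, we pin one column with its present
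labels, using the axiom of choice.

In every orbit, the pinned points form a connected set: either one column, or
the intersection with $S$. Contracting this set and each other column gives a
tree whose edges are free. We label the unpinned columns by increasing distance
from the pinned set, using available tuples. Each segment lies inside or
outside each $J$ and each $f(J)$. So by (W3), all labels used send messages in
$M_{f,J}$ along the free edges of $(f,J)$.

Consider the next column, with base point $x\in O_\sigma$. It is attached to
the labelled part by exactly one edge, which belongs to some pair $(f,J)$. Let
$v$ be the end of this edge in the column. The other end prescribes a message
$m\in M_{f,J}$. By (W3), the old labelling gives the message $m$ at points
arbitrarily close to $v$. Hence some tuple available at $x$ gives the message
$m$ at $v$, and we choose such a tuple.

The new labelling respects all edges. The fresh pinned points ensure that each
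available tuple still occurs densely. So this labelling arises by operation
(b), and satisfies $\psi$. \qed
\end{proof}

\section{Conclusion}

We have determined which finite extensions of the real order, by mixed linear
relations or by o-minimal ones, remain decidable with uninterpreted unary
predicates. Each of them is a folding of \lmix, up to unary constraints. A
practical procedure for \ufro would therefore serve all of them. Among the
fragments considered, they are also the only ones for which quantifier
instantiation can be refutationally complete. For semialgebraic fragments with
rational coefficients, we have also determined when satisfiability is
semi-decidable.

Our results have three limits. First, the order is always part of the language,
and nonlinear constraints are combined with integers only through fractional
parts. Second, we have proved the trichotomy for real fragments only, and leave
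the mixed case open. Third, foldability is a structural criterion, and we do
not know an algorithm that tests it for an arbitrary linear $\Gamma$. Such an
algorithm would in particular decide whether a piecewise affine bijection of an
interval, with rational data, has finite order.

\end{document}
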